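# On the complexity of optimizing nonlocal time-delayed feedback controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The design of an optimal delay kernel for Pyragas type feedback in the Schlögl model is shown to be NP-hard. Admissible kernels are nonnegative, bounded, and of unit mass. For the tracking functional, hardness holds at inverse polynomial accuracy with all data fixed except the desired state, provided that the gain is nonzero and the initial function is a non-equilibrium constant. In this setting, there can be exponentially many non-global local minima. For the cross correlation, it is NP-hard to distinguish an optimal value of at least $1-\varepsilon$ from one of at most $\varepsilon$. This is proved for the reaction term $u^3-u$, every fixed nonzero gain, and a sufficiently large bound on the kernel, with the spatial interval, the time horizon and the initial function included in the input. The lower bounds are complemented by an enumeration bound.

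## 1 Introduction

This paper is concerned with the computational cost of designing a feedback law
$$
f(x,t)=\kappa\Big(\int_0^T g(\tau)\,u(x,t-\tau)\,d\tau-u(x,t)\Big)
$$
for a reaction-diffusion equation with cubic nonlinearity. Such laws are distributed versions of the delayed feedback of Pyragas [17]. Nestler, Schöll and Tröltzsch [15] proposed to determine the kernel $g$ by optimization, so that the state resembles a prescribed pattern. They proved that an optimal kernel exists and derived first order conditions. In computations with a three-parameter family of controllers, they met many local minima and found the cross correlation to be a more convenient objective for periodic patterns. Casas, Mateos and Tröltzsch extended the theory to measures [6] and to finitely many variable delays [7].

Our goal is to decide whether this local theory can be completed by an efficient global method for general kernels. Unless P = NP, it cannot. We first fix the equation, the domain, the horizon and a constant non-equilibrium initial function. We show that box-constrained quadratic programs can then be encoded in the desired state alone. Next, we take the reaction term $u^3-u$ and let the interval, the horizon and the initial function vary as well. Then no polynomial time method can guarantee a cross correlation of $0.01$, even on instances where $0.99$ is attainable.

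For semilinear elliptic control, Pighin [16] constructed desired states with two global minimizers, and others with non-global local minimizers. Christof and Hafemeyer [8] proved nonuniqueness for a general class of tracking problems. A sufficient condition for global optimality is given in [1]. NP-hardness is known for several problems of linear control theory. We mention [5] on controller design, [18] on robust stability of delay systems, and the recent papers [2, 4, 14] on static output feedback. There, the combinatorial instance is encoded in a plant of growing dimension. We are not aware of an earlier complexity bound for the problem of [15].

Several of our tools are borrowed. Prescribing an adjoint state and computing the desired state from it is a standard way of constructing test examples [19]. Sets with distinct pairwise sums [10] have been used to embed arbitrary graphs in translation invariant structures [9]. The idea that a single nonlinear element with delay can act as a classifier underlies delay-based reservoir computing [3]. Our second reduction starts from a theorem of Feldman, Guruswami, Raghavendra and Wu [11].

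The new point is that one scalar equation with fixed coefficients is enough. In the first construction, the difficulty arises because the feedback acts again on its own output. In the second, the kernel supplies the weights of a linear classifier, and bistability evaluates its sign.

## 2 The feedback model and two objective functionals

We write $Q=\Omega\times(0,T)$ and $(g*u)(t)=\int_0^Tg(\tau)u(t-\tau)\,d\tau$. The state $u_g$ is the solution of
$$
\begin{aligned}
\partial_tu-\Delta u+R(u)&=\kappa\,(g*u-u)&&\text{in }Q,\\
\partial_nu&=0&&\text{on }\partial\Omega\times(0,T),\\
u&=u_0&&\text{in }\Omega\times[-T,0],
\end{aligned}\tag{2.1}
$$
and the admissible set is
$$
\mathcal C=\Big\{g\in L^\infty(0,T):\ 0\le g\le\beta,\ \int_0^Tg\,d\tau=1\Big\}.
$$
The general design problem of [15], with observation on all of $Q$, reads
$$
\min_{g\in\mathcal C}\ J(g):=\frac12\|u_g-u_d\|_{L^2(Q)}^2+\frac\nu2\|g\|_{L^2(0,T)}^2.\tag{PG}
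$$
For the second objective, we extend $u_d$ periodically in time with period $T$ and set
$$
\operatorname{corr}(g)=\sup_{s\in\mathbb R}\frac{\iint_Qu_g(x,t)\,u_d(x,t-s)\,dxdt}{\|u_g\|_{L^2(Q)}\|u_d\|_{L^2(Q)}}.
$$
Thus $1-\operatorname{corr}$ is the unregularized functional $J_{corr}$ of [15, Sect. 7], considered for general kernels.

**Assumptions.** The domain $\Omega\subset\mathbb R^N$, $N\le3$, is bounded and Lipschitz, $u_0$ is continuous, and $u_d$ is bounded. The reaction term is $R(u)=\rho(u-u_1)(u-u_2)(u-u_3)$ with $\rho>0$. We assume $\kappa\ne0$, $\beta T>1$ and $\nu\ge0$. The numbers $\kappa,\beta,T$ and the coefficients of $R$ are rational. Functions in the input or output of an algorithm are piecewise polynomial and are given by lists of rational breakpoints and coefficients. The letter $c$ denotes constants that depend only on the data declared to be fixed.

We use two results of [15, Sects. 3 and 4.3]. Problem (2.1) has a unique continuous weak solution. Moreover, weak $L^2$-convergence in $\mathcal C$ implies uniform convergence of the states. Hence $J$ attains its minimum on every nonempty closed convex subset of $\mathcal C$.

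Let $m$ be the maximum of $|u_g|$ on $\bar\Omega\times[-T,T]$. The feedback term is bounded by $2|\kappa|m$, so comparison with constants gives $m\le\max\{\|u_0\|_\infty,c(1+m)^{1/3}\}$. Therefore
$$
\|u_g\|_\infty\le c(R,\kappa,\|u_0\|_\infty),\tag{2.2}
$$
independently of $g$, $\Omega$ and $T$. Finally, equations in which $g*u$ has a nonnegative coefficient on the right-hand side obey the comparison principle. This follows by testing with the positive part of a difference and applying Gronwall's lemma.

## 3 Analysis of (PG) for fixed data

In this section, $\Omega,T,R,\kappa,\beta,\nu$ are fixed, and $u_0\equiv u_*$ is a fixed rational constant with $R(u_*)\ne0$. The states are then independent of $x$, and our desired states will be as well. After rescaling time and $J$, we may assume $T=|\Omega|=1$ and $\beta>1$.

The function $w=u_g-u_*$ vanishes for $t\le0$ and solves
$$
w'+P(w)=\kappa\,g*w,\qquad P(w):=R(u_*+w)+\kappa w.\tag{3.1}
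$$
Its initial slope $\psi:=-R(u_*)\neq0$ does not depend on $g$. Differentiation gives
$$
w''=-P(w)'+\kappa\,g*w',\qquad w'''=-P(w)''+\kappa\psi g+\kappa\,g*w''.
$$
Hence $w$ is bounded in $W^{3,\infty}(0,1)$, uniformly in $g\in\mathcal C$.

In convolutions, functions on $(0,1)$ are extended by zero. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(0,1)$ and $(If)(t)=\int_0^tf$.

### 3.1 An expansion of the objective functional

Fix $\bar g\in\mathcal C$, and let $\bar w$ be the associated solution of (3.1). For $g\in\mathcal C$, put $h=g-\bar g$ and $y=w-\bar w$. Then
$$
y'=\kappa\,h*\bar w+r,\qquad r:=\kappa\,g*y-Vy,\tag{3.2}
$$
where $V=(P(w)-P(\bar w))/(w-\bar w)$ is a polynomial in $w,\bar w$ and is bounded in $W^{3,\infty}$. Gronwall's lemma gives $\|y\|_{W^{1,\infty}}\le c\|h\|_1$. Differentiating (3.2) twice, we find that $y,y',y'',r,r'$ vanish at $t=0$ and
$$
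\|y\|_{W^{2,\infty}}+\|r\|_{W^{2,\infty}}\le c\|h\|_1,\qquad |y'''|\le c\,(|h|+\|h\|_1).\tag{3.3}
$$

Define the Volterra operator $Bf=\kappa(\psi f+\bar w''*f)$. It commutes with $I$, and $\kappa\,\bar w*f=BI^2f$. By the Neumann series, $B^{-1}$ is the sum of $(\kappa\psi)^{-1}$ times the identity and a convolution with a function bounded by $c$. The integrated form of (3.2) is $y=BI^3h+Ir$, where $|Ir|\le cI|y|$. Another application of Gronwall's lemma yields
$$
\|y\|_2\le c\|I^3h\|_2.\tag{3.4}
$$

We now prescribe the gradient of the tracking term at $\bar g$. Let $\sigma\in W^{4,\infty}(0,1)$ satisfy $\sigma(1)=\sigma'(1)=\sigma''(1)=0$, and set $\Theta(t)=\int_t^1\sigma$. Define $\varphi$ and $p$ by
$$
B^*\varphi=\sigma'',\qquad 
p(t)=-\varphi'(t)+P'(\bar w(t))\varphi(t)-\kappa\int_0^{1-t}\bar g(\tau)\varphi(t+\tau)\,d\tau.\tag{3.5}
$$
The first equation implies $\varphi(1)=0$ and $B^*\varphi'=\sigma'''$. Consequently,
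$$
\|p\|_\infty\le c\|\sigma'''\|_\infty.\tag{3.6}
$$

**Lemma 3.1.** *For every $g\in\mathcal C$,*
$$
\big|\langle p,y\rangle-\langle\sigma,h\rangle-\kappa\langle\Theta,h*h\rangle\big|
\le c\|h\|_1\big(\|\Theta\|_1\|h\|_1+\langle|\Theta|,|h|\rangle\big).
$$
*The constant is independent of $g$, $\bar g$ and $\sigma$.*

*Proof.* For $f\in L^1(0,1)$, integration by parts gives
$$
\langle\varphi,\kappa\,\bar w*f\rangle=\langle\sigma'',I^2f\rangle=\langle\sigma,f\rangle.\tag{3.7}
$$
Since $\langle\sigma,If\rangle=\langle\Theta,f\rangle$, we also have
$$
|\langle\varphi,I^3f\rangle|=|\langle\Theta,B^{-1}f\rangle|\le c\big(\langle|\Theta|,|f|\rangle+\|\Theta\|_1\|f\|_1\big).\tag{3.8}
$$
Put $\mathcal N=P(\bar w+y)-P(\bar w)-P'(\bar w)y$. The equation for $y$ can be written as
$$
y'+P'(\bar w)y-\kappa\,\bar g*y=\kappa\,h*\bar w+\kappa\,h*y-\mathcal N.
$$
We test it with $\varphi$. The left-hand side becomes $\langle p,y\rangle$, and the first term on the right becomes $\langle\sigma,h\rangle$. By (3.2),
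$$
h*y=\kappa\,\bar w*I(h*h)+I^3(h*r'').
$$
Together with (3.7), this yields
$$
\langle p,y\rangle=\langle\sigma,h\rangle+\kappa\langle\Theta,h*h\rangle+\big\langle\varphi,I^3(\kappa\,h*r''-\mathcal N''')\big\rangle.
$$
The function $\mathcal N$ is $y^2$ times an affine function of $\bar w$ and $y$. Hence (3.3) implies
$$
|h*r''|+|\mathcal N'''|\le c\|h\|_1(|h|+\|h\|_1).
$$
The claim follows from (3.8). $\square$

### 3.2 Embedding of quadratic programs

The quadratic term in Lemma 3.1 is $\kappa\iint\Theta(\tau+\tau')h(\tau)h(\tau')\,d\tau d\tau'$. On a set of delays with distinct pairwise sums, it can represent any symmetric matrix. The linear term will confine $h$ to such a set.

Let $A$ be a symmetric integer $n\times n$ matrix with $|A_{ij}|\le5$, where $n$ is large. We use the parameters
$$
\ell=n^{-56},\qquad d=n^{-11}\ell,\qquad D=40n^3\ell,\qquad s_i=2ni^2+i\quad(1\le i\le n).
$$
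The sum $s_i+s_j$ determines $i+j$ and $i^2+j^2$, hence the pair $\{i,j\}$. Define
$$
E_i=\tfrac14+[5s_i\ell,(5s_i+1)\ell],\qquad F=\bigcup_{i=1}^nE_i\cup[\tfrac14+D,\tfrac14+8D],
$$
$$
Z=[\tfrac14,\tfrac14+8D]\cup[\tfrac12,\tfrac12+D].
$$
The intervals $E_i$ lie in $[\frac14,\frac14+\frac D2]$. Let $E_{ij}^-$ and $E_{ij}^+$ be the intervals of length $\ell$ adjacent to $E_i+E_j$ on the left and on the right. The sets $E_{ij}^-\cup(E_i+E_j)\cup E_{ij}^+$, $i\le j$, are pairwise disjoint and lie in $[\frac12,\frac12+D]$.

For $q\in(0,1)$, we define a step function $S$ as follows.

* On $F$, let $S=0$.
* If $A_{ij}\ne0$, let $S=\pm\operatorname{sgn}(\kappa)A_{ij}/(\ell-d)$ on $E_{ij}^\pm$. We call these intervals *ramps*.
* On the rest of $Z$, let $S=1$.
* Divide each of the three components of $[0,1]\setminus Z$ into $n^7$ equal pieces. On the first fraction $q$ of each piece, let $S=q-1$. On the remainder, let $S=q$. Then $S$ has integral zero on each piece.

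We take $\bar g=\beta$ where $S<0$, $\bar g=0$ where $S>0$, and $\bar g=\beta/2$ on $F$. The condition $\int\bar g=1$ determines a rational number $q=1/\beta+O(D)$. For large $n$, we have $q\in(0,1)$ and $\bar g\in\mathcal C$.

Let $\Pi$ be the set of endpoints of all these intervals, including $0$ and $1$. Put $\chi(r)=140\int_0^{\min(r,1)}s^3(1-s)^3ds$ and
$$
\sigma(t)=S(t)\,\chi\big(\operatorname{dist}(t,\Pi)/d\big).
$$
This function satisfies the assumptions of Section 3.1. It has the sign of $S$ almost everywhere, and it equals $S$ outside a set $W$ with $|W|\le cn^7d=cn^{-4}\ell$. By (3.6),
$$
\|p\|_\infty\le c\,\ell^{-1}d^{-3}=c\,n^{33}\ell^{-4}.\tag{3.9}
$$
Finally, we introduce the continuous affine mapping
$$
X:\mathcal C\to[-1,1]^n,\qquad X_i(g)=\frac2{\beta\ell}\int_{E_i}g\,d\tau-1 .
$$

**Lemma 3.2.** *Let $n$ be sufficiently large. Then $X$ is surjective, and a step function $u_d$ can be computed from $A$ in polynomial time such that*
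$$
\Big|\min_{g\in\mathcal C,\ X(g)=\xi}J(g)-J_0-\Gamma\,\xi^\top A\xi\Big|\le\frac\Gamma{10}\qquad\text{for all }\xi\in[-1,1]^n.\tag{3.10}
$$
*Here $J_0$ and $\Gamma\ge n^{-c}$ are independent of $\xi$. If $\nu=0$, then $\|u_d-u_{\bar g}\|_\infty\le c/n$.*

*Proof.* **Step 1: the quadratic form.** Split $\Theta=\theta+\vartheta$, where $\theta$ is the contribution of the ramps to $\int_t^1\sigma$. Since $\int_0^1\chi=\frac12$, the integral of $\sigma$ over a ramp $E_{ij}^\pm$ is $\pm\operatorname{sgn}(\kappa)A_{ij}$. Thus $|\theta|\le5$, the support of $\theta$ lies in $[\frac12,\frac12+D]$, and $\theta=\operatorname{sgn}(\kappa)A_{ij}$ on $E_i+E_j$. Moreover,
$$
\|\vartheta\|_\infty\le n^{-7}+9D+|W|\le cn^{-7}.
$$
Let $g\in\mathcal C$, $\xi=X(g)$ and $h_F=h\mathbf 1_F$. If $\tau,\tau'\in F$ and one of them is at least $\frac14+D$, then $\theta(\tau+\tau')=0$. Therefore
$$
\kappa\langle\theta,h_F*h_F\rangle=\gamma\,\xi^\top A\xi,\qquad\gamma:=|\kappa|\beta^2\ell^2/4.
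$$

**Step 2: the remaining terms.** Let $a\le2$ be the integral of $|h|$ over the complement of $F\cup W$. By the choice of $\bar g$, we have $\sigma h\ge0$ almost everywhere. Hence
$$
\langle\sigma,h\rangle\ge\min(q,1-q)\,a.\tag{3.11}
$$
Furthermore, $\|h-h_F\|_1\le a+\beta|W|$ and $\|h\|_1\le a+cD$. From $h*h-h_F*h_F=(h-h_F)*(h+h_F)$ and $\|\theta\|_1\le5D$, we obtain
$$
|\langle\theta,h*h-h_F*h_F\rangle|\le cD(a+|W|).
$$
Since $\theta$ vanishes on $F$, we have $\langle|\theta|,|h|\rangle\le c\min(D,a+|W|)$. This gives
$$
\|h\|_1\langle|\theta|,|h|\rangle\le cD(a+|W|).
$$
The other terms in Lemma 3.1 satisfy
$$
|\langle\vartheta,h*h\rangle|+\|h\|_1\langle|\vartheta|,|h|\rangle+\|\Theta\|_1\|h\|_1^2\le cn^{-7}\|h\|_1^2\le cn^{-7}(a+D^2).
$$
Both $D|W|$ and $n^{-7}D^2$ are at most $c\gamma/n$. Altogether,
$$
\big|\langle p,y\rangle-\langle\sigma,h\rangle-\gamma\,\xi^\top A\xi\big|\le cn^{-7}a+c\gamma/n.\tag{3.12}
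$$
For large $n$, (3.11) and (3.12) imply
$$
\langle p,y\rangle\ge\gamma\,(\xi^\top A\xi-c/n)\qquad\text{for all }g\in\mathcal C.\tag{3.13}
$$

**Step 3: a kernel for given $\xi$.** Let $\xi\in[-1,1]^n$, and let $\mathcal T_s$ denote the right shift by $s$. Put
$$
h_0=\frac\beta2\sum_i\xi_i\mathbf 1_{E_i},\qquad h=(1-\mathcal T_D)(1-\mathcal T_{2D})(1-\mathcal T_{4D})h_0.
$$
The function $h$ consists of eight disjoint copies of $h_0$ with the Prouhet–Thue–Morse signs. It is supported in $F$, has integral zero, and satisfies $|h|\le\beta/2$. Hence $g=\bar g+h\in\mathcal C$ and $X(g)=\xi$. For this kernel, $a=0$, $\langle\sigma,h\rangle=0$, and
$$
I^3h=\mathbf 1_{[0,D]}*\mathbf 1_{[0,2D]}*\mathbf 1_{[0,4D]}*h_0.
$$
By (3.12) and (3.4),
$$
\langle p,y\rangle\le\gamma\,(\xi^\top A\xi+c/n),\qquad\|y\|_2^2\le cD^7\le cn^{-35}\ell^6.\tag{3.14}
$$

**Step 4: the desired state.** Let $M=n^{-34}\ell^4$ if $\nu=0$, and $M=n\ell^{-2}$ if $\nu>0$. Put
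$$
u_d=u_*+\bar w-Mp,\qquad \Gamma=M\gamma,\qquad J_0=\tfrac12M^2\|p\|_2^2.
$$
Then
$$
J(g)=J_0+M\langle p,y\rangle+\tfrac12\|y\|_2^2+\tfrac\nu2\|g\|_2^2.
$$
The last two terms are nonnegative. For the kernel of Step 3, they are at most $c\Gamma/n$. If $\nu=0$, this follows from (3.14). If $\nu>0$, it holds because they are bounded and $\Gamma/n$ is a positive constant. Thus (3.13) and (3.14) give (3.10) with right-hand side $c\Gamma/n$. For $\nu=0$, (3.9) gives $\|Mp\|_\infty\le c/n$.

It remains to replace $u_d$ by a step function. Since $\|u_d\|_\infty\le n^c$, a uniform error given by a sufficiently high fixed power of $1/n$ changes $J$ by at most $\Gamma/20$ on $\mathcal C$. The functions $\bar w,\bar w',\bar w'',\varphi,\varphi',p$ have Lipschitz norms at most $n^c$. They are determined by (3.1), its derivative, and (3.5), that is, by Volterra equations with bounded kernels and by explicit integrals. We apply the rectangle rule on a uniform grid, integrating the step function $\bar g$ exactly. By the discrete Gronwall lemma, the error is at most $n^c$ times the mesh size. Polynomially many steps with $O(\log n)$ digits therefore suffice. $\square$

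### 3.3 Hardness and local minima

**Theorem 3.3.** *Let $\Omega,T,R,\kappa\ne0,\beta>1/T,\nu\ge0$ and a rational constant initial function $u_*$ with $R(u_*)\ne0$ be fixed.*

*(i) The following task is NP-hard: given a step function $u_d=u_d(t)$ and a positive integer $k$ in unary notation, find a step function $g\in\mathcal C$ with $J(g)\le\min_{\mathcal C}J+1/k$.*

*(ii) For every large $n$, there is a desired state with at most $n^c$ steps for which (PG) has at least $2^n-2$ local minimizers that are not global. They are local minimizers even for the weak topology of $L^2(0,T)$.*

*If $\nu=0$, both statements hold for desired states within any prescribed positive uniform distance of $\{u_g:g\in\mathcal C\}$.*

*Proof.* (i) Let $A$ be the adjacency matrix of a graph, enlarged by isolated vertices if necessary. Minimizing $\xi^\top A\xi$ on $\{-1,1\}^n$ is the maximum cut problem, which is NP-hard [12]. Take $u_d$ from Lemma 3.2 and $k=\lceil10/\Gamma\rceil$.

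If $g$ solves the task, then (3.10) shows that $\xi=X(g)$ minimizes $\xi^\top A\xi$ on $[-1,1]^n$ up to an error of $3/10$. The form is affine in each coordinate. We can therefore move the coordinates to $\pm1$, one after another, without increasing it. Its values at sign vectors are integers, so the result is a maximum cut.

(ii) Choose $A$ with
$$
\xi^\top A\xi=-5|\xi|^2-2\sum_{i<n}\xi_i\xi_{i+1}.
$$
For $e\in\{-1,1\}^n$, let $g_e$ minimize $J$ on $\{g\in\mathcal C:e_iX_i(g)\ge0\text{ for all }i\}$. By (3.10), the vector $\xi=X(g_e)$ minimizes the form on the corresponding part of the cube up to an error of $1/5$.

If some $\xi_i$ were zero, replacing it by $e_i$ would lower the form by at least $1$. Hence $e_iX_i(g_e)>0$ for all $i$. Since $X$ is weakly continuous, the $g_e$ are distinct local minimizers for the weak topology.

If $e$ is not constant, one of the products $\xi_i\xi_{i+1}$ is negative. Then $\xi^\top A\xi$ exceeds its minimum on the cube by at least $2$, and (3.10) shows that $g_e$ is not a global minimizer. The final assertion follows from the last part of Lemma 3.2. $\square$

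**Remark 3.4.** All these local minimizers satisfy the first order conditions of [15, Sect. 4.4]. The nonlinearity of $R$ entered only through error terms, and the proof also applies to affine $R$.

## 4 Maximizing the cross correlation

The gap in Theorem 3.3 is small in comparison with the size of the desired state. We now obtain a gap that exhausts the range from $0$ to $1$. In this section, $R(u)=u^3-u$, and $\kappa\ne0$ and $\beta>1+2|\kappa|$ are fixed.

### 4.1 Labeled samples

A sample is a finite list of points $a^j$ of a Boolean cube with labels $b_j\in\{-1,1\}$. We use the following result in the gap form in which it is proved.

**Theorem 4.1** ([11, Theorem 1.1]). *For every $\delta>0$, it is NP-hard to distinguish between the following two cases:*

*(Y) Some conjunction of literals labels at least a fraction $1-\delta$ of the sample correctly.*

*(N) No halfspace labels more than a fraction $\frac12+\delta$ correctly.*

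We append a coordinate equal to $1$ to all points. By repeating the sample and appending zero coordinates, we may assume that it consists of $n$ points in $\{0,1\}^n$, with $n$ as large as needed. We take $1/\delta\ge24$ to be an integer. The constants $c$ below do not depend on $\delta$, but the threshold for $n$ may.

For a conjunction, consider $1$ minus twice the number of violated literals. This expression has the form $v\cdot a$ with
$$
|v_i|\le2n,\qquad|v\cdot a^j|\ge1\quad\text{for all }i,j.\tag{4.1}
$$
In case (Y), there is thus a vector $v$ with (4.1) such that $b_j=\operatorname{sgn}(v\cdot a^j)$ for at least $(1-\delta)n$ indices.

**Lemma 4.2.** *In case (N), let $f_j=\Phi(\alpha\cdot a^j)$ with $\alpha\in\mathbb R^n$ and $\Phi$ nondecreasing. Then*
$$
\Big|\frac1n\sum_jb_jf_j\Big|\le4\sqrt\delta\,\Big(\frac1n\sum_jf_j^2\Big)^{1/2}.
$$

*Proof.* Apply (N) to a halfspace $H$, to its complement, and to the two constant labelings. This gives $|\frac1n\sum_jb_j\mathbf 1_H(a^j)|\le2\delta$. Now write
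$$
f_j=\int_0^\infty(\mathbf 1_{f_j>r}-\mathbf 1_{f_j<-r})\,dr,\qquad m^2=\frac1n\sum_j f_j^2.
$$
Both level sets are traces of halfspaces on the sample. Using also Chebyshev's inequality, we bound the left-hand side by $\int_0^\infty\min(4\delta,m^2/r^2)\,dr=4\sqrt\delta\,m$. $\square$

### 4.2 The feedback equation without diffusion

We next study
$$
z'=z-z^3+\kappa(g*z-z).\tag{4.2}
$$
For $g\in\mathcal C$, the characteristic equation
$$
\lambda=1-\kappa+\kappa\int_0^Te^{-\lambda\tau}g(\tau)\,d\tau\tag{4.3}
$$
has exactly one positive root. For $\kappa>0$, this follows from monotonicity, and $\lambda\in(0,1)$. For $\kappa<0$, it follows from convexity, and $\lambda\in(1,1+|\kappa|)$. Define
$$
K(\tau)=\kappa\int_\tau^Te^{-\lambda(s-\tau)}g(s)\,ds.
$$
Then $K'=\lambda K-\kappa g$, $K(0)=\lambda-1+\kappa$ and $K(T)=0$. A direct computation gives
$$
\|K\|_1=\frac{|1-\lambda|}\lambda,\qquad y'=\lambda y-z^3\quad\text{for }y:=z+K*z.\tag{4.4}
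$$
Up to normalization, $y$ is the classical spectral coordinate associated with $\lambda$, cf. [13, Chap. 7].

#### Encoding of the sample

Put $\tau_0=1/(1+2|\kappa|)$. Let $E=[e_0,e_0+\tau_0]$, where $e_0=0$ if $\kappa>0$ and $e_0=T-\tau_0$ if $\kappa<0$. Let $\zeta\in C^1(\mathbb R)$ be a nonzero rational multiple of $\frac{d^4}{dr^4}[r^6(1-r)^6]$ on $[0,1]$, extended by zero, with $|\zeta|\le1$. The functions
$$
\zeta_i(\tau)=\zeta\big(n(\tau-e_0)/\tau_0-i+1\big),\qquad i=1,\dots,n,
$$
are supported in non-overlapping subintervals of $E$. For $0<\eta\le1$, let $z_j$ solve (4.2) with the initial function
$$
z_j(s)=\eta\sum_ia_i^j\,\zeta_i(-s),\qquad-T\le s\le0.
$$
The associated function $y_j$ satisfies
$$
y_j(0)=\eta\,\alpha\cdot a^j,\qquad\alpha_i:=\int_EK\zeta_i\,d\tau,\qquad|\alpha\cdot a^j|\le\|K\|_1.\tag{4.5}
$$
In this way, every kernel selects a weight vector $\alpha$. Let $g_0=\tau_0^{-1}\mathbf 1_E$, and let $\lambda_0$ and $K_0$ belong to $g_0$.

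**Lemma 4.3.** *Let $n$ be large and let $v$ satisfy (4.1). There is a kernel $g_v\in\mathcal C$ with support in $E$ and root $\lambda_0$ such that, for all $j$,*
$$
\operatorname{sgn}(\alpha\cdot a^j)=\operatorname{sgn}(v\cdot a^j),\qquad|\alpha\cdot a^j|\ge n^{-4}.
$$

*Proof.* Put $f=c_1n^{-2}\sum_iv_i\zeta_i$ and $g_v=g_0+(\lambda_0f-f')/\kappa$. We have $|f|+|f'|\le c\,c_1$, $\int f=0$ and $0<1/\tau_0<\beta$. Hence $g_v\in\mathcal C$ for a small fixed $c_1>0$.

Since $e^{-\lambda_0\tau}(\lambda_0f-f')=-(e^{-\lambda_0\tau}f)'$, the root of (4.3) remains $\lambda_0$, and $K=K_0+f$. On $E$, the fourth derivative of $K_0$ is bounded by $c$. Four integrations by parts give $\int K_0\zeta_i=O(n^{-5})$. Therefore
$$
\alpha\cdot a^j=c_1\tau_0\|\zeta\|_2^2\,n^{-3}\,v\cdot a^j+O(n^{-4}),
$$
and the claim follows from (4.1). $\square$

#### Evaluation of the sign

Let $\mu_0=1$ if $\kappa>0$ and $\mu_0=\sqrt{1+|\kappa|}$ if $\kappa<0$. Put $T_0=\delta^{-1}\lceil\log_2n\rceil$.

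**Lemma 4.4.** *For large $n$, one can compute in polynomial time a rational $\eta\in(0,1]$ and polynomially bounded integers $0<T_*<T$ such that $T\ge T_0$, $L:=T-T_*\ge T_0/8$, and the following holds.*

*(a) For every $g\in\mathcal C$, there is a function $\Phi(t,s)$, nondecreasing in $s$, with*
$$
\|z_j-\Phi(\cdot,\alpha\cdot a^j)\|_{L^2(0,T)}\le1/n\qquad\text{for all }j.
$$

*(b) For $g=g_v$,*
$$
\|z_j-\mu_0\operatorname{sgn}(v\cdot a^j)\mathbf 1_{(T_*,T)}\|^2_{L^2(0,T)}\le c\log n\qquad\text{for all }j.
$$

*If $\kappa>0$, one can take $T=T_0$ and $\eta=2^{-T}$, and then $L\ge T/8$.*

*Proof for $\kappa>0$.* Let $T=T_0$ and $\eta=2^{-T}$. By (4.3), $1-\lambda_0\le\kappa\lambda_0\tau_0/2\le\lambda_0/4$, so $\lambda_0\ge4/5$. Put $t_*=T\log2/\lambda_0\le0.87\,T$, and choose an integer $T_*$ with $|T_*-t_*|\le1$.

(a) The initial function of $z_j$ is supported in $[-1,0]$. Comparison with $\pm\eta e^{\lambda t+1}$ gives $|z_j|\le\eta e^{\lambda T+1}$. If $\lambda<3/5$, this is at most $e^{1-T/12}$. Since $T\ge24\log n$, we can take $\Phi=0$.

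Let $\lambda\ge3/5$, so that $\|K\|_1\le2/3$. Denote by $Z(t;r)$ the solution of (4.2) with constant initial function $r$. It is odd and nondecreasing in $r$. We put $\Phi(t,s)=Z(t;\lambda\eta s)$ and compare $z=z_j$ with $Z=\Phi(\cdot,\alpha\cdot a^j)$.

Both initial functions are bounded by $\eta$, so $|z|,|Z|\le\eta e^t$ for $t\ge0$. Let $d=z-Z$ and $m(t)=\max_{[-T,t]}|d|$. By (4.4) and (4.5), the function $d+K*d$ vanishes at $t=0$, and
$$
|(d+K*d)(t)|\le\int_0^te^{t-s}\,3\eta^2e^{2s}m(s)\,ds\le3\eta^2e^{2t}m(t).
$$
Since $\|K\|_1\le2/3$ and $m(0)\le2\eta$, it follows that $m(t)\le2\eta+9\eta^2e^{2t}m(t)$. At the time $t_1\in(0,T)$ with $\eta e^{t_1}=1/5$, we obtain $m(t_1)\le4\eta$.

For later times, we use
$$
d'=(1-V)d+\kappa(g*d-d),\qquad V=z^2+zZ+Z^2\ge0.
$$
Comparison gives $|d(t)|\le4\eta e^{(t-t_1)_+}\le20\eta^2e^T\le20e^{-T/3}$ on $[0,T]$. This proves (a).

(b) By (a), Lemma 4.3 and oddness, it suffices to consider $Z=Z(\cdot;r)$ with $\frac45\eta n^{-4}\le r\le\eta$. Comparison with constants and with time shifts shows that $Z$ is nondecreasing in time, with values in $(0,1]$. The kernel is supported in $[0,1]$, so $Z(t)\le re^{\lambda_0t+1}$. In particular, $\int_0^{t_*}Z\,dt\le c$.

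Define $t_2$ by $re^{\lambda_0t_2}=1/5$. Then $t_2\le t_*+c\log n$, and we are finished if $t_2\ge T$. Otherwise, monotonicity and (4.4) give
$$
\frac{Z(t_2)}{\lambda_0}\ge(Z+K*Z)(t_2)\ge\frac1{5\lambda_0}\Big(1-\frac{e^3}{50}\Big)\ge\frac1{10\lambda_0}.
$$
Hence $Z-Z^3\ge(1-Z)/10$ for $t\ge t_2$. Integration of (4.2) yields $\int_0^T(Z-Z^3)\,dt\le1+\kappa\tau_0\le2$. Therefore $\int_{t_2}^T(1-Z)\,dt\le20$, and (b) follows.

*Proof for $\kappa<0$.* Put $\Lambda=1+|\kappa|$, $L=T_0$ and $G=e^{\Lambda L}$. The number $G$ is polynomially bounded in $n$. Let $T$ be a fixed power of $n$ with $T\ge(nG)^6$, and let $T_*=T-L$. Choose $\eta$ as a power of two with $\frac14\le\eta e^{\Lambda T_*}\le1$.

(a) Write $z=z_j$, $y=y_j$ and $\varrho(t)=\eta e^{\lambda t}$. We first show
$$
|z(t)|+|y(t)|\le c\varrho(t),\qquad0\le t\le T.\tag{4.6}
$$
Since $\|K\|_1\le1-1/\Lambda$, we have $|y(0)|\le\eta$ and $|z(t)|\le\max\{\eta,\Lambda\max_{[0,t]}|y|\}$. As long as $|y|\le2\varrho$, it follows that $|z|\le2\Lambda\varrho$, and (4.4) gives $|y|\le\varrho+4\Lambda^3\varrho^3$. By continuity, these bounds persist while $4\Lambda^3\varrho^2<1$. Afterwards, (4.6) follows from (2.2).

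By the Cauchy–Schwarz inequality and (4.3),
$$
\int_0^T|K(\tau)|e^{-\lambda\tau}d\tau=|\kappa|\int_0^Tse^{-\lambda s}g(s)\,ds\le c\sqrt{\Lambda-\lambda}.
$$
Moreover, $\varrho(T)\le Ge^{-(\Lambda-\lambda)T}$, so that $\sqrt{\Lambda-\lambda}\,\varrho(T)\le GT^{-1/2}$. With (4.6), we obtain
$$
|z-y|(t)=|K*z|(t)\le cGT^{-1/2}e^{-(T-t)}+\eta.\tag{4.7}
$$

Let $\Phi(\cdot,s)$ solve the ordinary differential equation $Y'=\lambda Y-Y^3$ with $Y(0)=\eta s$. It is nondecreasing in $s$. By (4.4), the function $y$ solves the same equation with the additional term $y^3-z^3$. By (4.6) and (4.7), this term is bounded by $c\varrho^2GT^{-1/2}$. The cubic is monotone, so $Y=\Phi(\cdot,\alpha\cdot a^j)$ satisfies
$$
|y-Y|(t)\le cGT^{-1/2}\int_0^te^{\lambda(t-s)}\varrho(s)^2ds\le cG^3T^{-1/2}e^{-(T-t)}.
$$
Together with (4.7), this gives $\|z-Y\|_2\le cG^3T^{-1/2}+\eta T^{1/2}\le1/n$.

(b) The kernel $g_v$ is supported in $[T-1,T]$, so $\Lambda-\lambda\le|\kappa|e^{1-T}$. We have the explicit formula
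$$
Y(t)=\frac{\sqrt\lambda\,r(t)}{\sqrt{\lambda+r(t)^2-Y(0)^2}},\qquad r(t)=Y(0)e^{\lambda t}.
$$
By Lemma 4.3, $r$ has the sign of $v\cdot a^j$, and $n^{-4}/8\le|r(T_*)|\le1$. Thus $|Y(t)|\le ce^{-(T_*-t)}$ for $t\le T_*$. After a further time of at most $c\log n$, the function $|Y|$ approaches $\sqrt\lambda$ exponentially. This estimate and (a) imply (b). $\square$

### 4.3 Hardness of approximation

We now place the points of the sample side by side in space. An instance consists of an interval $\Omega$, an integer $T$, a continuous piecewise polynomial $u_0$ with $|u_0|,|\partial_xu_0|\le1$, and a step function $u_d\neq0$. The integers $|\Omega|$ and $T$ are given in unary notation.

**Theorem 4.5.** *Let $R(u)=u^3-u$, and fix rational numbers $\kappa\ne0$, $\beta>1+2|\kappa|$ and $0<\varepsilon<1/2$. It is NP-hard to distinguish between instances with the following properties:*

*(Y′) Some $g\in\mathcal C$ satisfies $\|u_g-u_d\|_{L^2(Q)}\le\varepsilon\|u_d\|_{L^2(Q)}$, and hence $\operatorname{corr}(g)\ge1-\varepsilon$.*

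*(N′) Every $g\in\mathcal C$ satisfies $\operatorname{corr}(g)\le\varepsilon$, and hence $\|u_g-u_d\|^2_{L^2(Q)}\ge(1-\varepsilon^2)\|u_d\|^2_{L^2(Q)}$.*

*If $\kappa>0$, this remains true for instances in which $T$ is logarithmic in the input size, $|u_d|\le1$, and $\|u_d\|^2_{L^2(Q)}\ge|Q|/10$.*

*Proof.* We reduce from Theorem 4.1, with $\delta$ small in terms of $\varepsilon$. Take $T,T_*,L,\eta$ from Lemma 4.4. Fix a rational $\mu\ge1$ with $|\mu-\mu_0|^2\le\delta$, choosing $\mu=1$ if $\kappa>0$.

Let $\Omega$ be composed of adjacent intervals $\Omega_0,\dots,\Omega_n$, where $|\Omega_0|=T^2$ and $|\Omega_j|=T^3$ for $j\ge1$. Put $b_0=0$ and $z_0\equiv1$. The function $z_0$ solves (4.2) for every kernel. For $x\in\Omega_j$, define
$$
u_0(x,s)=\min\{1,\operatorname{dist}(x,\partial\Omega_j)\}\,z_j(s),\qquad u_d(x,t)=\mu\,b_j\mathbf 1_{(T_*,T)}(t).
$$
This instance is computable in polynomial time, and $\|u_d\|^2=\mu^2nT^3L$. Here and below, norms without index refer to $L^2(Q)$. For $\kappa>0$, the additional properties follow from $T=T_0$ and $L\ge T/8$.

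**Step 1: diffusion is negligible.** Let $(x_-,x_+)$ be the part of $\Omega_j$ at distance greater than $1$ from its endpoints. There, $d=u_g-z_j$ has zero initial function, is bounded by a constant $c_2$, and solves
$$
\partial_td-\partial_x^2d=(1-V)d+\kappa(g*d-d)\qquad\text{with }V\ge0.
$$
By Kato's inequality, $|d|$ is a subsolution of $\partial_tf-\partial_x^2f=(1-\kappa)f+|\kappa|\,g*f$. With $\omega=2-\kappa+|\kappa|$, the function
$$
c_2e^{\omega t_+}(e^{x_--x}+e^{x-x_+})
$$
is a supersolution that dominates $|d|$ at $x_\pm$. We call the points at distance at least $(\omega+1)T$ from both $x_\pm$ the *core* of $\Omega_j$. On the core,
$$
|u_g-z_j|\le2c_2e^{-T}.\tag{4.8}
$$
The rest of $\Omega_j$ has length at most $cT$.

**Step 2: (Y) implies (Y′).** Take $g=g_v$. By (2.2), the interval $\Omega_0$ and the complements of the cores contribute at most $c(T^3+nT^2)$ to $\|u_g-u_d\|^2$. On the other cores, we use (4.8) and Lemma 4.4(b). At most $\delta n$ of them have the wrong label. For large $n$, we find
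$$
\|u_g-u_d\|^2\le c\big(T^3+nT^2+nT^3(\log n+\delta L)\big)\le c\,\delta\|u_d\|^2.
$$
This gives (Y′) if $\delta$ is small enough.

**Step 3: (N) implies (N′).** Let $g\in\mathcal C$ and $s\in\mathbb R$ be arbitrary, and write $u_d^s=u_d(\cdot,\cdot-s)$. On the core of $\Omega_0$, (4.8) gives $\|u_g\|^2\ge T^3/2$.

Let $Q'$ be the union of the cores of $\Omega_1,\dots,\Omega_n$, multiplied by $(0,T)$. Define $U=\Phi(t,\alpha\cdot a^j)$ on the $j$-th part of $Q'$, and $U=0$ elsewhere. By (4.8) and Lemma 4.4(a),
$$
\|u_g-U\|^2_{L^2(Q')}\le cT^3/n\le c\|u_g\|^2/n.
$$
In particular, $\|U\|\le2\|u_g\|$ for large $n$.

At each time, $u_d^s$ either vanishes or equals $\mu b_j$ on every $\Omega_j$. The $n$ cores have equal length. Hence Lemma 4.2 and the Cauchy–Schwarz inequality in time give
$$
\Big|\iint_QUu_d^s\,dxdt\Big|\le4\sqrt\delta\,\|U\|\,\|u_d\|.
$$
Finally, $\|u_d^s\|_{L^2(Q\setminus Q')}\le cT^{-1}\|u_d\|$. Combining these estimates, we arrive at
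$$
\operatorname{corr}(g)\le8\sqrt\delta+cn^{-1/2}+cT^{-1}.
$$
For small $\delta$ and large $n$, this is at most $\varepsilon$. $\square$

**Remark 4.6.** For $\kappa>0$, we have $|u_g|\le1$ and $\omega=2$, and the constants in Lemma 4.4(a) are absolute. On the constructed instances, (N′) therefore holds simultaneously for all positive gains and all bounded probability densities $g$. The problem stays hard if the positive gain is optimized as well and the bound $\beta$ is dropped.

## 5 An upper bound

Finally, we show that a constant gap for the tracking functional can be resolved by enumeration when the horizon is short.

**Theorem 5.1.** *Let $R,\kappa,\beta$ and $M_0>0$ be fixed, and let $\nu=0$. For every integer $T>1/\beta$ and every $\varepsilon\in(0,1)$, there is an explicit set $\mathcal C_\varepsilon\subset\mathcal C$ of at most $2^{e^{cT}/\varepsilon}$ step functions such that*
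$$
\min_{\mathcal C_\varepsilon}J\le\min_{\mathcal C}J+\varepsilon|Q|
$$
*for every $\Omega$ and all $u_0,u_d$ with $|u_0|,|\nabla u_0|,|u_d|\le M_0$.*

*Proof.* By (2.2) and the energy identity, every state satisfies $|u|\le c$ and $\iint_Q|\nabla u|^2\le c|Q|$. For $g,\tilde g\in\mathcal C$, put
$$
y=u_g-u_{\tilde g},\qquad H(\tau)=\int_0^\tau(g-\tilde g),\qquad f=\kappa\,H*u_{\tilde g}.
$$
Then $\|f(t)\|_{H^1(\Omega)}\le cT\|H\|_\infty|\Omega|^{1/2}$. Since $H(0)=H(T)=0$, we have
$$
\partial_t(y-f)-\Delta y+Vy=\kappa\,g*y\qquad\text{with }|V|\le c.
$$
Testing with $y-f$ and applying Gronwall's lemma gives $\|y(t)\|_{L^2(\Omega)}\le e^{cT}\|H\|_\infty|\Omega|^{1/2}$. Consequently,
$$
|J(g)-J(\tilde g)|\le e^{cT}\|H\|_\infty|Q|.
$$

Let $k$ be the smallest multiple of the denominator of $\beta$ with $k\ge2e^{cT}/\varepsilon$. Divide $[0,T]$ into $k\beta T$ equal intervals. Let $\mathcal C_\varepsilon$ consist of the kernels that equal $\beta$ on exactly $k$ of them and vanish on the others.

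Given $g\in\mathcal C$, the function $\lfloor k\int_0^\tau g\rfloor$ increases by $0$ or $1$ across each interval. Let $\tilde g=\beta$ on the intervals where it increases, and $\tilde g=0$ elsewhere. Then $\tilde g\in\mathcal C_\varepsilon$ and $\|H\|_\infty\le2/k$. Since $\mathcal C_\varepsilon$ has at most $2^{k\beta T}$ elements, the assertion follows after enlarging $c$. $\square$

**Remark 5.2.** For fixed data as in Theorem 5.1, a fixed accuracy is reached with a bounded number of evaluations of $J$. This explains why the accuracy belongs to the input in Theorem 3.3.

For instances of size $S$ with $|u_d|\le1$ and $\|u_d\|^2\ge|Q|/10$, the cases (Y′) and (N′) can be separated by $2^{O(e^{cT})}$ evaluations. If $T=o(\log S)$, this number is $2^{S^{o(1)}}$. In this sense, the logarithmic horizon obtained in Theorem 4.5 for positive gain has the smallest possible order.

Our lower bounds concern general kernels. They make no assertion about the three-parameter problem (PS) that is solved numerically in [15].
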